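\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}

\title{Stability of Fekete points across the cut locus:\\ analytic shapes and generic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the formation control law of Montenbruck, Zelazo, and Allg\"ower, under which agents approach a compact connected submanifold while ascending a weighted sum of logarithms of geodesic distances. The maximizers, called Fekete points, were known to be asymptotically stable under a regularity hypothesis that excludes the cut locus. We show that the closed loop has unique Filippov solutions and that the hypothesis can be dropped on real-analytic submanifolds: for all graphs and weights, the set of Fekete points is asymptotically stable and each solution converges to a single equilibrium. On smooth submanifolds, asymptotic stability can fail. There we prove that, for almost all weights, the set is exponentially stable if its members are infinitesimally rigid. We obtain exponential stability for almost all weights, with no assumption on the maximizers, for connected graphs on flat tori and negatively curved manifolds, for complete graphs on round spheres, and for large complete graphs with nearly equal weights on positively curved surfaces. If a decentralized switch is added away from the submanifold, the agents need not start in a tubular neighborhood.
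\end{abstract}

\section{Introduction}
A formation can be specified by its shape alone, leaving it to the agents to find their places on it. Montenbruck, Zelazo, and Allg\"ower \cite{MZA} proposed a control of this kind. Each agent moves towards a submanifold $M$ and is repelled by its neighbors along shortest geodesics. Their main theorem states that the maximizers of the repulsion potential are asymptotically stable, provided that the potential is regular around them. It concerns agents that start in a tubular neighborhood of $M$, and it gives neither a rate nor convergence to a single configuration.

The regularity hypothesis is hard to verify, since the maximizers are rarely known. It also fails whenever two neighbors in an optimal formation are joined by more than one shortest geodesic. On some manifolds this happens for every graph.

In this paper, we prove stability without that hypothesis, understanding solutions in the sense of Filippov. There are two main results. If $M$ is real-analytic, the set of maximizers is asymptotically stable for every graph and all weights (Theorem~\ref{thm:analytic}). If $M$ is merely smooth, then for almost all weights, infinitesimal rigidity of the maximizers implies exponential stability (Theorem~\ref{thm:rigid}). Both results allow the maximizers to lie on the cut locus.

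Section~\ref{sec:cut} explains why the cut locus matters and discusses earlier work. In section~\ref{sec:stab}, we establish well-posedness, characterize asymptotic stability, and treat analytic shapes. Section~\ref{sec:ex} finds the exact region of attraction on closed curves and shows by example that neither global convergence nor an unconditional theorem for smooth shapes is possible. Section~\ref{sec:rigid} links rigidity to exponential stability. Section~\ref{sec:classes} gives classes of shapes for which no assumption on the maximizers remains, and section~\ref{sec:conc} concludes.

\section{Fekete Points and the Cut Locus}\label{sec:cut}
Throughout, $M\subset\R^m$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $k\ge1$, with geodesic distance $d$. The $n$ agents are the vertices of an undirected graph with nonempty edge set $E$ and weights $W\in(0,\infty)^E$. Let $D\subset M^n$ consist of the configurations in which no two neighbors coincide. On $D$, put
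\[
F_{ij}(y)=\ln d(y_i,y_j),\qquad F=(F_e)_{e\in E},\qquad \phi=W\cdot F .
\]
The sets $\{\phi\ge a\}$ are compact. Hence $\phi$ attains its maximum $\phi^*$ on a compact set $X^*$, the \emph{Fekete points}. The control of \cite{MZA} is
\begin{equation}\label{eq:old}
\dot x=r(x)-x+\grad\phi(r(x)),
\end{equation}
where $r$ retracts each position from a tubular neighborhood onto $M$. According to \cite[Theorem 1]{MZA}, if $\phi$ is regular on $X\setminus X^*$ for a superlevel set $X$, then $X^*$ is an asymptotically stable set of equilibria which attracts $r^{-1}(X)$. The right-hand side of \eqref{eq:old} is defined there only off the cut locus. The next example shows how restrictive this is.

\begin{example}\label{ex:vac}
Let $k\ge2$ and let $M$ be a flat torus or have negative sectional curvature. Then, in every $y\in X^*$, every agent that has a neighbor lies in the cut locus of one of its neighbors.

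Otherwise, $f=\sum_jW_{ij}\ln d(\cdot,y_j)$ would be smooth near $y_i$ and maximal at $y_i$. In negative curvature, $\Delta d>(k-1)/d$, so that $\Delta f>0$, which is impossible. On a flat torus, $f(p)=\sum_jW_{ij}\ln|p-p_j|$ near $y_i$, with fixed lifts $p_j\in\R^k$. This function is subharmonic, analytic, and nonconstant on the connected set $\R^k\setminus\{p_j\}_j$, so it has no local maximum. Thus, on these manifolds, \cite[Theorem 1]{MZA} applies to no graph at all.
\end{example}

Several earlier works are close to ours. Nonsmooth gradient flows were used for deployment in planar regions by Cort\'es and Bullo \cite{CB}. Guiding vector fields spread robots over parametrized surfaces \cite{Hu}, but do not aim at maximizers of $\phi$. On the circle, barrier couplings are known to split the configuration space into components with one attractor each \cite{MLVS}, and equally spaced points are known to optimize the geodesic logarithmic energy, cf.\ \cite{BHS}. The gradient flow of the chordal energy on a Jordan curve appears in \cite{GLV}.

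For analytic shapes, we combine Tamm's theorem that $d$ is subanalytic \cite{Tamm} with the nonsmooth \L{}ojasiewicz inequality and length argument of Bolte, Daniilidis, and Lewis \cite{BDL}. Off $M$, the closed loop is not a gradient flow of $\phi$, and its well-posedness needs a separate estimate.

That infinitesimal rigidity yields stability is classical when the desired distances are prescribed \cite{KBF}. The edge forces then vanish at the target, whereas here they do not, and the edge lengths need not be differentiable. Generic nondegeneracy of nonsmooth optimizers is known for semialgebraic problems \cite{DIL}. Theorem~\ref{thm:rigid} assumes no such structure and perturbs only the weights. In section~\ref{sec:classes}, we adapt Connelly's observation that rigid packings in nonpositive curvature are infinitesimally rigid \cite{Con}, the continuity principle of potential theory \cite{Ran}, and the passage from quadratic growth to a subgradient bound due to Drusvyatskiy and Ioffe \cite{DI}. We know of no earlier stability theorem for \eqref{eq:old} on general manifolds that includes the cut locus.

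\section{Asymptotic Stability of Fekete Points}\label{sec:stab}
We first collect some terminology. Norms and scalar products are Euclidean, and $c,C$ denote positive constants that may change from line to line.

Since $d(p,q)$ is $\sqrt2$ times the distance from $(p,q)$ to the diagonal of $M^2$, each $F_e$ is locally semiconcave on $D$ \cite[Proposition 3.4]{MM}. That is, in charts it is locally the sum of a concave and a smooth function. Its superdifferential $\partial F_{ij}(y)\subset T_yM^n$ is the convex hull of the vectors with $i$th entry $-\gamma'(0)/\ell$, $j$th entry $\gamma'(\ell)/\ell$, and all other entries zero. Here $\gamma:[0,\ell]\to M$ ranges over the shortest unit speed geodesics from $y_i$ to $y_j$.

The calculus of concave functions carries over \cite[Chapter 3]{CS}. The one-sided derivatives are
\[
F_e'(y;u)=\min\{g\cdot u: g\in\partial F_e(y)\}.
\]
The map $\partial\phi=\sum_eW_e\,\partial F_e$ is locally bounded, with closed graph and nonempty compact convex values. It is the Filippov regularization of $\grad\phi$, and it equals $\{\grad\phi\}$ wherever $\phi$ is differentiable. For each compact subset of $D$, there is a $\Lambda$ such that
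\begin{equation}\label{eq:semi}
\phi(z)\le\phi(y)+g\cdot(z-y)+\Lambda|z-y|^2
\end{equation}
for all $y,z$ in that subset and all $g\in\partial\phi(y)$. Applying \eqref{eq:semi} forwards and backwards along a Lipschitz curve $y(t)$ gives, for almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}\phi(y)=g\cdot\dot y\quad\text{for all }g\in\partial\phi(y).
\end{equation}
The slope $s(y)=\min\{|g|:g\in\partial\phi(y)\}$ is lower semicontinuous. We call $y$ \emph{critical} if $s(y)=0$. Maximizers are critical.

Let $\Omega\subset\R^m$ be the largest open set on which the nearest point $r(p)\in M$ is unique. It contains $M$, and its complement is a null set \cite[Proposition 4.6, Theorem 4.10]{MM}. With $p$, it contains the segment from $p$ to $r(p)$. The map $r$ is smooth on $\Omega$, and
\[
Dr(p)=(I-A_{p-r(p)})^{-1}P_{r(p)},
\]
where $A$ is the shape operator and $P$ the orthogonal projector onto the tangent space \cite[Proposition 2, Theorem C]{LS}. Hence $Dr(p)$ is symmetric and vanishes on normal vectors. It is positive definite on tangent vectors, as $I-A$ is invertible along the whole segment. The proof in \cite{MZA} takes $Dr=P$, which in general holds only on $M$. We write $r(x)=(r(x_1),\dots,r(x_n))$ for $x\in\Omega^n$.

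A \emph{collar} is a compact set $K\subset\Omega$ of the form $\{\dist(\cdot,M)\le a\}$ or, if $M$ is a hypersurface with signed distance $\sigma$, of the form $\{-a\le\sigma\le b\}$, where $a,b>0$. We fix a collar and consider
\begin{equation}\label{eq:law}
\dot x_i=r(x_i)-x_i+\mathbf 1_K(x_i)\,g_i,\qquad g\in\partial\phi(r(x)),
\end{equation}
on $U=\{x\in\Omega^n:r(x)\in D\}$. As $r$ is a submersion, $U$ is open and has full measure in $\R^{mn}$. Solutions are locally absolutely continuous curves satisfying \eqref{eq:law} almost everywhere.

On $K^n$, which will turn out to be forward invariant, \eqref{eq:law} is exactly \eqref{eq:old} in the sense of Filippov. The switch $\mathbf 1_K$ only tells a distant agent to approach $M$ before it starts to balance. It can be omitted whenever some collar contains all initial positions. This covers the tubular neighborhoods of \cite{MZA}, the whole exterior of a convex hypersurface, and all of $\R^m\setminus\{0\}$ for the unit sphere.

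\begin{theorem}\label{thm:smooth}
The following holds for every graph and all weights.
\begin{enumerate}
\item[(i)] Each $x(0)\in U$ determines exactly one solution $x:[0,\infty)\to U$ of \eqref{eq:law}. Along it, $\dist(x_i(t),M)=e^{-t}\dist(x_i(0),M)$ and $\phi(r(x(t)))$ is nondecreasing. Its limit points are critical, and the critical points are exactly the equilibria.
\item[(ii)] The set $X^*$ is stable. It is asymptotically stable if and only if $\phi^*$ is isolated among the critical values.
\item[(iii)] If a superlevel set $X$ has no critical point outside $X^*$, then $X^*$ attracts every $x(0)\in\Omega^n$ with $r(x(0))\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first derive the two monotonicity properties and existence. We then prove uniqueness by measuring tangential and normal deviations separately, and finally examine limit points. Write $y=r(x)$ and $S=Dr(x)$.

The gradient of $\frac12\dist(\cdot,M)^2$ at $x_i$ is $x_i-y_i$, which is orthogonal to $g_i$. This gives the formula for $\dist(x_i,M)$, whatever the state of the switch. Consequently, agent $i$ lies in $K$ exactly from some time $t_i\ge0$ on, and $t_i$ depends only on $x_i(0)$. Let $\hat g$ be $g$ with the entries of the agents outside $K$ set to zero. By \eqref{eq:chain},
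\begin{equation}\label{eq:energy}
\dot y=S\hat g,\qquad \tfrac{d}{dt}\phi(y)=\hat g\cdot S\hat g\ge0 .
\end{equation}
Before $t_i$, the point $y_i$ is constant and $x_i$ moves on the segment towards it. Thus $x$ stays in a compact subset of $U$. Between consecutive times $t_i$, and after the last of them, we may freeze the switches. The right-hand side is then upper semicontinuous with nonempty compact convex values. Such an inclusion has local solutions, which continue as long as they stay in a compact set \cite[\S7]{Fil}. This proves existence on $[0,\infty)$.

Let $\tilde x$ be a second solution with the same initial value, and mark its data with a tilde. Put $h=x-\tilde x$ and $e=y-\tilde y$. Let $Q$ project orthogonally onto the normal space of $M^n$ at $y$, and let $N=(S+Q)^{-1}$. This matrix is symmetric, positive definite, and smooth in $x$. Define
\[
V=e\cdot Ne+|Qh|^2 .
\]
From $e=Sh+O(|h|^2)$ we get $h=N(e+Qh)+O(|h|^2)$. Hence $c|h|^2\le V\le C|h|^2$ for small $h$.

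We have $N\dot y=\hat g$ and $N\dot{\tilde y}=\hat{\tilde g}+O(|h|)$. Moreover, $\dot N$ is bounded and $e_i=0$ for agents outside $K$. The first term of $V$ therefore has derivative $2e\cdot(g-\tilde g)+O(|h|^2)$. For the second term, note that
\[
\dot h=e-h+\hat g-\hat{\tilde g},\qquad Q\hat g=0,\qquad Q\hat{\tilde g}=(Q-\tilde Q)\hat{\tilde g}=O(|h|).
\]
As $\dot Q$ is bounded, $\frac d{dt}(Qh)=O(|h|)$. Altogether,
\begin{equation}\label{eq:V}
\dot V\le2e\cdot(g-\tilde g)+CV
\end{equation}
while $h$ is small. Adding \eqref{eq:semi} for the pairs $(y,\tilde y)$ and $(\tilde y,y)$ gives $e\cdot(g-\tilde g)\le2\Lambda|e|^2$. So $\dot V\le CV$, and Gronwall's inequality yields $h\equiv0$. A constant curve is a solution exactly when it is a critical point in $M^n$.

After the last $t_i$, \eqref{eq:energy} gives $\frac d{dt}\phi(y)\ge c\,s(y)^2$. Suppose that a limit point were not critical. Then $s$ would be bounded away from zero on a ball around it. Having bounded speed, $y$ would spend infinite time in this ball, contradicting $\phi\le\phi^*$. This proves (i), and (iii) follows because $y$ and its limit points remain in $X$.

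The sets $\{x\in U:\max_i\dist(x_i,M)<\eta,\ \phi(r(x))>\phi^*-\eta\}$ are forward invariant neighborhoods of $X^*$ which shrink to it as $\eta\to0$. Hence $X^*$ is stable. If $\phi^*$ is an isolated critical value, (iii) gives attractivity. If not, compactness yields equilibria outside $X^*$ arbitrarily close to $X^*$.
\end{proof}

Theorem~\ref{thm:smooth} contains \cite[Theorem 1]{MZA}. To verify the condition in (ii) and to obtain rates, we use inequalities of the form
\begin{equation}\label{eq:loj}
(\bar\phi-\phi(z))^\theta\le C_0\,s(z),\qquad \theta\in[\tfrac12,1).
\end{equation}
We call $X^*$ \emph{exponentially stable} if $\dist(x(t),X^*)\le Ce^{-ct}\dist(x(0),X^*)$ for all $x(0)$ near $X^*$.

\begin{lemma}\label{lem:loj}
(a) Let $x$ be a solution, $y=r(x)$, $\bar\phi=\lim\phi(y(t))$, and $\varepsilon=\bar\phi-\phi(y)$. Suppose that, for $t\ge T$, all agents are in $K$ and \eqref{eq:loj} holds at $y(t)$. Then the length of $y$ on $[t,\infty)$ is at most $C\varepsilon(t)^{1-\theta}$ for $t\ge T$. The solution converges to a point, exponentially if $\theta=\frac12$ and at the rate $O(t^{-(1-\theta)/(2\theta-1)})$ otherwise.

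(b) If \eqref{eq:loj} holds near $X^*$ with $\bar\phi=\phi^*$, then $X^*$ is asymptotically stable and each of its points is stable. If $\theta=\frac12$, then $X^*$ is exponentially stable.
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, $-\dot\varepsilon\ge c|g|^2$ and $|\dot y|\le C|g|$, while $|g|\ge\varepsilon^\theta/C_0$. As long as $\varepsilon>0$, it follows that
\[
-\tfrac d{dt}\varepsilon^{1-\theta}\ge c|\dot y|,\qquad\dot\varepsilon\le-c\,\varepsilon^{2\theta},
\]
with $c$ depending only on $K$, $C_0$, and $\theta$. Once $\varepsilon=0$, the curve $y$ is constant. Integration proves (a).

In (b), the inequality excludes critical values just below $\phi^*$, so $X^*$ is asymptotically stable. The length bound with $T=0$ gives stability of each point. Now let $\theta=\frac12$. For $x(0)$ near $X^*$, let $\tilde x$ be the constant solution at a nearest point of $X^*$, with $\tilde g=0$. All agents are in $K$, so \eqref{eq:V} applies, and \eqref{eq:semi} gives $e\cdot g\le-\varepsilon+\Lambda|e|^2$. Hence $\dot V\le-2\varepsilon+CV$. This yields $|h(t)|\le C|h(0)|$ on $[0,1]$ and
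\[
\varepsilon(1)\le\int_0^1\varepsilon\,dt\le C|h(0)|^2.
\]
For $t\ge1$, we conclude that $\dist(x(t),X^*)\le e^{-t}|h(0)|+C\varepsilon(t)^{1/2}\le Ce^{-ct}|h(0)|$.
\end{proof}

\begin{theorem}\label{thm:analytic}
Let $M$ be real-analytic. For every graph and all weights, $X^*$ is an asymptotically stable set of stable equilibria of \eqref{eq:law}. It attracts every $x(0)\in U$ for which $\phi(r(x(0)))$ exceeds all critical values other than $\phi^*$. Every solution in $U$ converges to a single equilibrium, at a rate $O(t^{-\alpha})$ for some $\alpha>0$.
\end{theorem}

\begin{proof}
We show that $\phi$ is subanalytic on compact parts of $D$ and deduce \eqref{eq:loj} at every level. For the closure properties of bounded subanalytic sets, see \cite{vdDM}.

Let $R>\operatorname{diam}M$. The set $\{(p,q,t):d(p,q)\le t\le R\}$ is the image of the compact semianalytic set $\{(p,u,t):u\in T_pM,\ |u|\le t\le R\}$ under the analytic map $(p,u,t)\mapsto(p,\exp_pu,t)$. Hence $d$ is subanalytic, as in \cite{Tamm}, and so is $\phi$ on each closed analytic coordinate ball in $D$.

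We now use \cite[Theorem 3.1]{BDL}. It states that if a subanalytic function $f$ is continuous on its closed domain and $\bar z$ is a critical point, then, for some $\theta\in[0,1)$, one has $|f(z)-f(\bar z)|^\theta\le C|g|$ for all $z$ near $\bar z$ with $f(z)\ne f(\bar z)$ and all limiting subgradients $g$ at $z$. For $f=-\phi$ in a chart, these subgradients correspond to $-\partial\phi$, by semiconcavity. Near a noncritical point, the same inequality holds by lower semicontinuity of $s$.

Cover a level set $\{\phi=\bar\phi\}$ by finitely many such neighborhoods and increase the exponents to a common $\theta\in[\frac12,1)$. By compactness, \eqref{eq:loj} then holds on $\{\bar\phi-\eta<\phi\le\bar\phi\}$ for some $\eta>0$. Lemma~\ref{lem:loj} and Theorem~\ref{thm:smooth}(iii) give all claims.
\end{proof}

\section{Tutorial Examples: Curves, the Sphere, and a Torus}\label{sec:ex}
On a closed curve, the dynamics can be described completely. Call the connected components of $D$ \emph{cells}. The picture of one attractor per cell parallels \cite{MLVS}.

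\begin{proposition}\label{prop:curve}
Let $M$ be a smooth closed curve of length $L$ and let the graph be connected. Put $\nu=4\lambda_2/L^2$, where $\lambda_2$ is the second smallest eigenvalue of the weighted Laplacian. Each cell contains exactly one equilibrium up to a common shift along $M$. Every solution converges to an equilibrium in the cell of $r(x(0))$ at the rate $O(e^{-\min(1,\nu)t})$. Thus $X^*$ attracts $x(0)\in U$ if and only if that cell meets $X^*$. For the complete graph with equal weights, $X^*$ consists of the equally spaced configurations and attracts all of $U$.
\end{proposition}

\begin{proof}
In arclength coordinates $\xi\in\R^n$, a cell lifts to a convex set given by $0<u_{ij}<L$ for $ij\in E$, where $u_{ij}=\xi_i-\xi_j-m_{ij}L$ with integers $m_{ij}$. There, $F_{ij}=\ln\min(u_{ij},L-u_{ij})$. The function $\ln\min(u,L-u)+2u^2/L^2$ is concave on $(0,L)$. Therefore
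\[
\phi(\xi+\zeta)\le\phi(\xi)+g\cdot\zeta-\tfrac\nu2|\zeta|^2
\]
within the lifted cell, for $g\in\partial\phi(\xi)$ and $\zeta\perp(1,\dots,1)$.

The function $\phi$ is invariant under common shifts and attains a maximum $\bar\phi$ on the cell. Taking $g=0$ proves uniqueness. Maximizing the right-hand side over $\zeta$ gives $2\nu(\bar\phi-\phi)\le s^2$. Since $S$ differs from the tangential projector by $O(e^{-t})$, \eqref{eq:energy} yields $\dot\varepsilon\le-2\nu(1-Ce^{-t})\varepsilon$ for large $t$. Lemma~\ref{lem:loj}(a) now gives the rate.

For the complete graph, the cells are the cyclic orders. With equal weights, relabeling preserves $\phi$ and permutes the cells transitively, so each cell meets $X^*$. Relabeling cyclically along the order preserves a cell, so uniqueness forces equal gaps.
\end{proof}

In particular, the oscillations observed numerically for $K_6$ in \cite[Example 5]{MZA} do not persist for exact solutions. In higher dimensions, convergence to $X^*$ is not global, even for complete graphs.

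\begin{example}\label{ex:tetra}
Consider $K_4$ with unit weights on the unit sphere in $\R^3$. Then $\phi=\sum_{i<j}f(y_i\cdot y_j)$ with $f=\ln\arccos$. Let $\omega=\arccos(-\frac13)$. We have $f'(-\frac13)<0$ and
\[
f''(-\tfrac13)=-\frac{\sin\omega+\omega\cos\omega}{\omega^2\sin^3\omega}<0 .
\]
Also $\sum_{i<j}y_i\cdot y_j\ge-2$, because $|\sum_iy_i|^2\ge0$. Bounding $f$ by its tangent at $-\frac13$ shows that $\phi\le6\ln\omega$ near the regular tetrahedra, with equality only at them. As $\phi(r(x))$ is nondecreasing, solutions starting close to the tetrahedra stay close to them. Yet $e^\phi=\omega^6<49$ there, whereas a square on the equator has $e^\phi=\pi^6/16>60$. So an open set of initial conditions is not attracted by $X^*$.
\end{example}

Next, we show that ``analytic'' cannot be replaced by ``smooth'' in Theorem~\ref{thm:analytic}.

\begin{example}\label{ex:smooth}
Consider the smooth $1$-periodic function
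\[
b(u)=1+\eta\,e^{-1/\sin^2\pi u}\sin^2(1/\sin\pi u),
\]
with $\eta>0$ so small that $|b''|\le1$. Its minimum is $b(0)=1$, and it has local maxima $u_l\to0$ with $b(u_l)>1$. Let $M$ be the quotient of $\R^2$ by the lattice $\{(i,j)\in\mathbb Z^2:i+j\text{ even}\}$, with the metric $du^2+dv^2/b(u)$. By Nash's theorem, $M$ embeds smoothly and isometrically in some $\R^m$. Take two agents joined by an edge.

Let $b'(u_0)=0$ and $b_0=b(u_0)$. We claim that $p=(u_0,0)$ and $q=(u_0,1)$ have distance $b_0^{-1/2}$. Lift a curve from $p$ to $q$ and parametrize it on $[0,1]$ with constant speed. If $u(1)\ne u_0$, its length is at least $1$. Otherwise $|v(1)-v(0)|\ge1$. With $J=\int\dot u^2$, we have $|u-u_0|^2\le J$, so $b(u)\le b_0+J/2$. The squared length is then at least
\[
J+\frac1{b_0+J/2}\ge\frac1{b_0}.
\]
The two segments from $(u_0,0)$ to $(u_0,\pm1)$ attain this bound, which proves the claim. Their velocities are opposite at both ends, so $(p,q)$ is critical.

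The metric is at most the flat one, whose diameter is $1$. Taking $u_0=0$ thus shows $\phi^*=0$. Taking $u_0=u_l$ gives negative critical values tending to $0$. By Theorem~\ref{thm:smooth}(ii), $X^*$ is not asymptotically stable, whatever the weight. This is so although $\grad\phi$ is nonzero wherever it exists.
\end{example}

\section{Rigidity and Exponential Stability}\label{sec:rigid}
In Example~\ref{ex:smooth}, an optimal pair can slide in the $u$ direction without changing its distance to first order. We now show that, for almost all weights, such motions are the only possible obstruction.

Let $\Gamma$ be the isometry group of $M$. It is a compact Lie group which acts on all agents simultaneously and leaves $F$ and $s$ invariant. We call $y\in D$ \emph{infinitesimally rigid} if $F'(y;u)=0$ holds only for vectors $u$ tangent to the orbit $\Gamma y$. Off the cut locus, this is the usual notion for frameworks. It does not involve the weights.

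\begin{theorem}\label{thm:rigid}
Fix a smooth $M$ and a graph. For Lebesgue almost every $W\in(0,\infty)^E$, each infinitesimally rigid $y\in X^*$ has a neighborhood on which
\begin{equation}\label{eq:PL}
\phi^*-\phi\le Cs^2 .
\end{equation}
If, for such $W$, all members of $X^*$ are infinitesimally rigid, then $X^*$ is a finite union of $\Gamma$-orbits and is exponentially stable under \eqref{eq:law}. Every solution it attracts then converges exponentially to a single point.
\end{theorem}

\begin{proof}
The optimal value is a convex function of the weights, and so it is twice differentiable almost everywhere. Given a nearly critical configuration close to $y$, we use this to find nearby weights whose maximizer lies slightly closer to $y$ in the same direction. The value of $\phi$ there will be too large to be compatible with \eqref{eq:semi}.

Fix a countable family of closed balls $B\subset D$ whose interiors form a base of the topology. Each function $\Phi_B(W)=\max_BW\cdot F$ is convex on $\R^E$. If $z$ attains this maximum, then $F(z)$ is a subgradient of $\Phi_B$ at $W$. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, almost every $W$ has the following property for all $\Phi=\Phi_B$. The function $\Phi$ is differentiable at $W$, and there is a symmetric positive semidefinite $H$ such that, as $w\to0$,
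\begin{align}
\Phi(W+w)&=\Phi(W)+\nabla\Phi(W)\cdot w+\tfrac12w\cdot Hw+o(|w|^2),\label{eq:A1}\\
f&=\nabla\Phi(W)+Hw+o(|w|)\quad\text{for all subgradients $f$ of $\Phi$ at }W+w.\label{eq:A2}
\end{align}
Fix such a $W$ and an infinitesimally rigid $y\in X^*$.

Let $Y$ be the orthogonal complement of $T_y(\Gamma y)$ in $T_yM^n$. Every configuration near $y$ is $\Gamma$-equivalent to some $\exp_yv$ with small $v\in Y$. Since $F$ is locally Lipschitz, $F(\exp_y(tu_t))=F(y)+tF'(y;u)+o(t)$ whenever $u_t\to u$ and $t\downarrow0$. By rigidity and compactness of the unit sphere of $Y$,
\begin{equation}\label{eq:rig}
|F(\exp_yv)-F(y)|\ge c|v|\qquad\text{for small }v\in Y .
\end{equation}
Choose $B$ with $y$ in its interior, so small that each of its points is equivalent to some $\exp_yv$ satisfying \eqref{eq:rig}. For $\Phi=\Phi_B$, we have $\Phi(W)=\phi^*$ and $\nabla\Phi(W)=F(y)$. We claim that
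\begin{equation}\label{eq:EB}
|v|\le Cs(\exp_yv)\qquad\text{for small }v\in Y.
\end{equation}

Suppose not. Then, along a sequence $t\downarrow0$, there are unit vectors $u_t\to u$ in $Y$ such that $z_t=\exp_y(tu_t)$ satisfies $s(z_t)=o(t)$. Put $a=F'(y;u)\ne0$. By \eqref{eq:semi} at $z_t$, we have $\phi^*-\phi(z_t)\le Ct^2$. For any fixed $w$, the inequality $(W+tw)\cdot F(z_t)\le\Phi(W+tw)$ and \eqref{eq:A1} give
\[
\phi^*-\phi(z_t)\ge t^2\left(w\cdot a-\tfrac12w\cdot Hw\right)+o(t^2).
\]
Thus $w\cdot a-\frac12w\cdot Hw$ is bounded above in $w$, which forces $a\perp\ker H$. Write $a=Hw_0$ and $\beta=w_0\cdot a$. Then $\beta>0$, and the choice $w=w_0$ gives
\begin{equation}\label{eq:low}
\phi(z_t)\le\phi^*-\tfrac12\beta t^2+o(t^2).
\end{equation}

For $\lambda\in\R$, take a maximizer of $(W+\lambda tw_0)\cdot F$ on $B$ and an equivalent configuration $z_{t,\lambda}=\exp_yv_{t,\lambda}$ satisfying \eqref{eq:rig}. By \eqref{eq:A2},
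\[
F(z_{t,\lambda})=F(y)+\lambda ta+o(t).
\]
Together with \eqref{eq:A1}, this yields
\begin{equation}\label{eq:up}
\phi(z_{t,\lambda})=\Phi(W+\lambda tw_0)-\lambda tw_0\cdot F(z_{t,\lambda})=\phi^*-\tfrac12\lambda^2\beta t^2+o(t^2).
\end{equation}
Moreover, $v_{t,\lambda}=O(t)$ by \eqref{eq:rig}. Fix $\lambda\in(0,1)$ and pass to a subsequence on which $v_{t,\lambda}/t\to u_+$ and $v_{t,-1}/t\to u_-$. Then $F'(y;u_+)=\lambda a$ and $F'(y;u_-)=-a$.

Each $F'_e(y;\cdot)$ is a minimum of linear functions, hence superadditive. So all entries of $F'(y;u+u_-)$ and of $F'(y;u_++\lambda u_-)$ are nonnegative. On the other hand, $W\cdot F'(y;\cdot)\le0$ because $y$ is a maximizer. As the weights are positive, both vectors vanish. Their arguments lie in $Y$, so rigidity gives $u_-=-u$ and $u_+=\lambda u$. Consequently,
\[
|z_{t,\lambda}-z_t|=(1-\lambda)t+o(t).
\]
Now apply \eqref{eq:semi} at $z_t$ with a supergradient of norm $o(t)$, and insert \eqref{eq:low} and \eqref{eq:up}. In the limit,
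\[
\tfrac12(1-\lambda^2)\beta\le\Lambda(1-\lambda)^2 .
\]
Dividing by $1-\lambda$ and letting $\lambda\to1$ gives $\beta\le0$, a contradiction. This proves \eqref{eq:EB}.

For $z=\exp_yv$, \eqref{eq:semi} and \eqref{eq:EB} give $\phi^*-\phi(z)\le s(z)|v|+\Lambda|v|^2\le Cs(z)^2$. By invariance, \eqref{eq:PL} holds near $y$. By \eqref{eq:EB}, all critical points near $y$ lie on $\Gamma y$. The remaining claims follow from compactness of $X^*$ and Lemma~\ref{lem:loj}.
\end{proof}

\section{Exponential Stability on Tori, Curved Shapes, and Spheres}\label{sec:classes}
Theorem~\ref{thm:rigid} still contains an assumption on the maximizers. We now give three classes of shapes for which none is needed. The first is the class of Example~\ref{ex:vac}, the second contains the smooth convex surfaces of positive curvature in $\R^3$, and the third is the classical setting for Fekete points.

\begin{theorem}\label{thm:classes}
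The set $X^*$ is exponentially stable under \eqref{eq:law} in each of the following cases.
\begin{enumerate}
\item[(a)] $M$ is a flat torus or has negative sectional curvature, $k\ge2$, the graph is connected, and $W$ lies outside a null set.
\item[(b)] $M$ is a surface of positive Gaussian curvature, the graph is complete, $n\ge n_0$, and $W\in(1-\eta_0,1+\eta_0)^E$ lies outside a null set. Here $n_0$ and $\eta_0>0$ depend only on $M$.
\item[(c)] $M$ is the unit sphere in $\R^m$, the graph is complete, $n\ge2$, and $W$ lies outside a null set.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
By Theorem~\ref{thm:rigid}, it suffices to show that each $y\in X^*$ is infinitesimally rigid. Let $F'(y;u)=0$ and $y(t)=\exp_y(tu)$. Two neighbors are joined by finitely many shortest geodesics $\gamma$. Lift each $\gamma$ to the universal cover, and let $\ell_\gamma(t)$ be the distance there between its moving endpoints. In nonpositive curvature, $\ell_\gamma$ is convex, and it is smooth for small $t$. For small $t$, the length of the edge is $\min_\gamma\ell_\gamma(t)$.

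Our assumption gives $\ell_\gamma'(0)\ge0$ for all $\gamma$, so every $\ell_\gamma$ is nondecreasing for $t\ge0$. Fix a small $t>0$. By maximality, no edge has become longer. Thus $y(t)\in X^*$, and $\ell_\gamma$ is constant on $[0,t]$ for each $\gamma$ that is still shortest at time $t$.

On a flat torus, this forces $u_i=u_j$ on each edge, so $u$ is a translation. In negative curvature, the second variation formula gives $\ell_\gamma''>0$ unless both endpoint velocities are tangent to the connecting geodesic. Suppose that $u_i\ne0$. Then all shortest geodesics from $y_i(t)$ to its neighbors are tangent to $\dot y_i(t)$. Moving agent $i$ alone, orthogonally to $\dot y_i(t)$, strictly lengthens all of them. This contradicts $y(t)\in X^*$. Hence $u=0$.
\end{proof}

\begin{proof}[Proof of (b)]
We show that, for some $\delta>0$, every $\delta$-dense configuration in $D$ is infinitesimally rigid, and then that the Fekete points are $\delta$-dense. Theorem~\ref{thm:rigid} does the rest.

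Suppose that a sequence of configurations becomes dense in $M$ and that each admits a $u$ with $F'(y;u)=0$ which is not the restriction of a Killing field. Write $u(p)$ for the entry of the agent at $p$, and let $\iota$ be the injectivity radius. For agents with $0<d(p,q)<\iota$,
\begin{equation}\label{eq:flex}
\nabla_1d(p,q)\cdot u(p)+\nabla_2d(p,q)\cdot u(q)=0 .
\end{equation}
These equations are linear and are satisfied by Killing fields. Subtract a nearest Killing field and rescale. Then \eqref{eq:flex} still holds, and, in the maximum norm over the agents, $u$ has norm $1$ and distance $1$ from the Killing fields.

Given an agent $p$ and an orthonormal basis $e_1,e_2$ of $T_pM$, choose agents $q_j$ close to $\exp_p(\iota e_j/2)$. For $p'$ in a ball of fixed radius around $p$, the vectors $\nabla_1d(p',q_j)$ form a uniformly nondegenerate basis. For agents $p'$ in that ball, the two equations \eqref{eq:flex} for $(p',q_j)$ therefore express $u(p')$ as the value of one vector field with uniformly bounded $C^1$ norm. So the maps $u$ are uniformly Lipschitz.

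Extend them to uniformly Lipschitz maps $M\to\R^m$. A subsequence converges uniformly to a tangent vector field $Z$ which satisfies \eqref{eq:flex} whenever $0<d(p,q)<\iota$. By the same two equations, $Z$ is smooth. Its flow preserves short distances, so $Z$ is a Killing field. This contradicts the normalization, and so $\delta$ exists.

Next, suppose that $n\to\infty$ and $\eta=\max_e|W_e-1|\to0$ along a sequence of maximizers which are not $\delta$-dense. Along a subsequence, their empirical measures converge weakly to a probability measure $\mu$ with support $\Sigma\ne M$. Put
\[
\psi(p,q)=\ln\frac{d(p,q)}{\operatorname{diam}M}\le0,\qquad \Psi(p)=\int\psi(p,q)\,d\mu(q).
\]
Given $q\in\Sigma$, choose agents $y_i\to q$. Moving agent $i$ to any $p\in M$ cannot increase $\phi$, whence
\[
(1+\eta)\sum_{j\ne i}\psi(p,y_j)\le(1-\eta)\sum_{j\ne i}\psi(y_i,y_j).
\]
Divide by $n$ and average in $p$ over a ball. The averaged kernel on the left is continuous, and $\psi$ is upper semicontinuous. In the limit, the average of $\Psi$ over any ball is thus at most $\Psi(q)$. It follows that $\Psi_0=\inf_\Sigma\Psi$ is finite, so that $\mu$ has no atoms. It also follows that $\Psi\le\Psi_0$ on $O=M\setminus\Sigma$, where $\Psi$ is continuous.

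For $p\in O$ with nearest point $q\in\Sigma$, the triangle inequality gives
\[
\Psi_0-\Psi(p)\le\Psi(q)-\Psi(p)\le\int\ln\left(1+\frac{d(p,\Sigma)}{d(p,q')}\right)d\mu(q').
\]
The integrand is at most $\ln2$. By dominated convergence, the integral tends to zero as $p$ tends to a point of $\partial O$. Hence $\Psi|_O$ attains its minimum in $O$.

Let $\kappa>0$ bound the curvature from below. Laplacian comparison gives $\Delta d\le\sqrt\kappa\cot(\sqrt\kappa\,d)\le1/d-\kappa d/3$ away from the pole, in the sense of distributions. Therefore $\Delta\ln d\le-\kappa/3$ there, and $\Delta\Psi\le-\kappa/3$ on $O$. By the minimum principle, $\Psi$ has no local minimum in $O$, a contradiction.
\end{proof}

\begin{proof}[Proof of (c)]
Fekete points lying on a great subsphere need not be infinitesimally rigid. We therefore prove quadratic growth directly and then deduce \eqref{eq:PL}.

Regard a configuration $z$ as an $m\times n$ matrix. Its Gram matrix $G(z)=z^\top z$ determines it up to $\Gamma=O(m)$. The off-diagonal entries $\cos(\exp F_{ij}(z))$ are Lipschitz functions of $F(z)$. Let $\Phi(W)=\max_DW\cdot F$. As $W$ ranges over a compact box of positive weights, the maximizers stay in a compact subset of $D$. Hence $\Phi$ and the largest rank of a maximizer are subanalytic functions on the box. By cell decomposition \cite{vdDM}, almost every $W$ has a ball $\{W+w:|w|\le\eta\}$ on which $\Phi$ is $C^2$ and this rank is a constant $\rho$. Every maximizer $y_w$ for $W+w$ satisfies $F(y_w)=\nabla\Phi(W+w)$. So $y_w$ is unique up to $\Gamma$ and has rank $\rho$. Put $y=y_0$.

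For $z$ near $y$, consider
\[
J(w)=w\cdot F(z)-\Phi(W+w)+\Phi(W)\le\phi^*-\phi(z),\qquad|w|\le\eta .
\]
Taylor's formula gives $J(w)\ge w\cdot(F(z)-F(y))-C|w|^2$, so $\max J\ge c|F(z)-F(y)|^2$. Let $\sigma$ be the $(\rho+1)$th largest singular value of $z$, or zero if there is none. The matrix $G(z)$ has distance at least $\sigma^2$ from all matrices of rank $\rho$. Thus $|\nabla J(w)|=|F(z)-F(y_w)|\ge c\sigma^2$ on the whole ball. If $\sigma>0$, following the normalized gradient from $J(0)=0$ gives $\max J\ge c\eta\sigma^2$. In all cases,
\[
\phi^*-\phi(z)\ge c\left(|G(z)-G(y)|^2+\sigma^2\right).
\]
Truncating the singular value decomposition gives a matrix $\bar z$ of rank $\rho$ with $|z-\bar z|\le C\sigma$ and $|G(z)-G(\bar z)|\le C\sigma^2$. Up to $\Gamma$, a matrix of rank $\rho$ near $y$ is a smooth function of its Gram matrix: orthonormalize $\rho$ fixed independent columns and express all columns in that basis. Hence $\dist(\bar z,\Gamma y)\le C|G(\bar z)-G(y)|$, and we obtain
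\begin{equation}\label{eq:QG}
\dist(z,\Gamma y)^2\le C(\phi^*-\phi(z)).
\end{equation}

Suppose that \eqref{eq:PL} fails near $y$. Consider the triples $(z,g,\tau)$ with $z$ in a small ball around $y$ and
\[
|z-y|=\dist(z,\Gamma y),\qquad g\in\partial\phi(z),\qquad0<\tau<1,\qquad|g|^2<\tau(\phi^*-\phi(z)).
\]
They form a bounded subanalytic set, since \eqref{eq:semi} characterizes $\partial\phi$ among tangent vectors. By invariance under $\Gamma$, its closure contains $(y,0,0)$. The curve selection lemma provides an analytic arc $(z(t),g(t),\tau(t))$ which starts at $(y,0,0)$ and lies in this set for $t>0$. For small $t$, the norm $|g|$ is nondecreasing on $[0,t]$ and the length of $z$ on $[0,t]$ is at most $2|z(t)-y|$. By \eqref{eq:chain} and \eqref{eq:QG},
\[
0<\phi^*-\phi(z(t))\le2|g(t)|\,|z(t)-y|\le C\sqrt{\tau(t)}\,\bigl(\phi^*-\phi(z(t))\bigr).
\]
This is impossible as $t\to0$. So \eqref{eq:PL} holds near $X^*=\Gamma y$, and Lemma~\ref{lem:loj}(b) applies.
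\end{proof}

\section{Conclusion}\label{sec:conc}
We showed that the control of \cite{MZA} is well posed across the cut locus and that it asymptotically stabilizes the Fekete points of every compact connected analytic shape, for all graphs and weights. On smooth shapes this can fail, but for almost all weights, infinitesimal rigidity of the maximizers gives exponential stability. For three classes of shapes and graphs, we obtained exponential stability for almost all weights in the stated ranges with no assumption on the maximizers.

Some restrictions remain. Theorems~\ref{thm:rigid} and~\ref{thm:classes} say nothing about a particular choice of weights, such as equal ones. For agents that start outside every collar, our guarantees use the switch in \eqref{eq:law}. Finally, Example~\ref{ex:tetra} shows that this control cannot make the Fekete points almost globally attractive in general.

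\end{document}
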